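\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsthm, mathtools, amssymb}
\usepackage{algorithm2e}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\us}{u_{\mathrm{S}}}
\newcommand{\ur}{u_{\mathrm{R}}}
\newcommand{\hh}{\widehat h}
\newcommand{\hc}{\widehat c}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Simple Proof of Equilibrium Learning in Supply-Chain Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Cesa-Bianchi, Cesari, Osogami, Scarsini, and Wasserkrug stating that a supplier running Explore-Then-Commit and a retailer running Follow-the-Leader learn the Stackelberg equilibrium of a newsvendor game without knowing the underlying distribution. We give a short proof based on comparing each order with its two neighbors on the retailer's grid. This comparison yields one pathwise inequality for the supplier's loss. Its expectation gives the regret bound, and its limit gives convergence to the equilibrium. The proof is self-contained, applies to the same algorithms, and removes the logarithmic term from the regret bound.
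\end{abstract}

\section{Introduction}

In the simplest decentralized supply chain, a supplier names a wholesale price and a retailer decides how much to stock before seeing the demand. A retailer who knows the market keeps buying until the expected revenue of one more unit falls to the wholesale price. A supplier who anticipates this can optimize the price, and the outcome is a Stackelberg equilibrium (SE).

Cesa-Bianchi et al.~\cite{CCOSW22} asked whether this outcome can be learned by repeated play. Their results on this question culminate in Theorem~5 of their paper, where neither player knows the distribution of costs, retail prices, and demand. That theorem bounds the supplier's average regret after $T$ rounds by
\begin{equation}
\label{e:original}
    \bigl(16+\kappa+7\sqrt{\ln T}\bigr)\,T^{-1/3},
\end{equation}
where $\kappa$ is an explicit constant of the instance. It also states that, almost surely, the retailer's average regret vanishes and the last iterate converges to the SE.

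\paragraph{Our contribution.}
We give a simpler proof of all three conclusions, with \eqref{e:original} improved to $(22+\kappa)T^{-1/3}$ (\Cref{t:main}).

The original argument measures errors in quantities. It inverts the marginal revenue curve, differentiates the inverse, and derives Lipschitz constants for the best response and the two objectives. It then compares each order with the exact best response on a high-probability event. We measure errors in prices instead. An order is optimal for the empirical marginal revenue curve, so one grid step to either side that curve brackets the wholesale price. Monotonicity then gives the pathwise inequality~\eqref{e:key}. No inverse function, regularity of the best response, union bound, or confidence parameter is needed.

We use no result from~\cite{CCOSW22}. Besides the strong law of large numbers and the variance of a sample mean, our only probabilistic tool is a classical bound on the mean of the one-sided Kolmogorov--Smirnov statistic, which we reprove in \Cref{s:deviation}. Our route also avoids an estimate in the original proof that does not hold as written (\Cref{s:example}).

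\paragraph{Related work.}
The model, the algorithms, and the theorem are due to Cesa-Bianchi et al.~\cite{CCOSW22}; see also the conference version~\cite{CCOSW23}. Our numbering and comparisons refer to the arXiv version, and we know of no different proof of the theorem. Their results on partially informed players and on vertical integration are not treated here.

Lariviere and Porteus~\cite{LP01} analyze the stage game through the price that induces a given order. Zhao et al.~\cite{ZZH22} design other pricing policies against a learning retailer, under a dynamic notion of regret. They track the retailer's beliefs in Kolmogorov distance, which is the closest precedent we know for our way of measuring errors. Rounding a price downward is a standard device in posted-price auctions---see Kleinberg and Leighton~\cite{KL03}---and the monotonicity of orders used below is an elementary case of the comparative statics of Topkis~\cite{Top78}.

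The probabilistic lemma is not new. The mean of the one-sided Kolmogorov--Smirnov statistic goes back to Birnbaum and Pyke~\cite{BP58}, and our derivation adapts the area argument for the Pollaczek--Khinchine formula in queueing theory~\cite{Bru71}. Passing from indicators to monotone functions by convexity is also standard. Kleinberg et al.~\cite[Appendix~B]{KPST23} prove a related tail bound for random monotone functions.

\section{Stage game and marginal revenue}

In this section, we recall the one-shot game and collect the few facts about it that the proof uses.

\paragraph{The stage game.}
A random vector $(C,P,D)\in[0,1]^3$ describes the production cost, the retail price, and the demand. Write $c\coloneqq\E[C]$. At wholesale price $w\in[0,1]$ and order quantity $q\in[0,1]$, the supplier and the retailer earn, respectively,
\[
    \sigma(w;q,C)\coloneqq q(w-C)
    \quad\text{and}\quad
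    \rho(q;w,P,D)\coloneqq P\min\{q,D\}-qw .
\]
We denote the expectations by $\us(w,q)=q(w-c)$ and $\ur(w,q)$. Let $\BR(w)$ maximize $\ur(w,\cdot)$. A pair $(w^\star,q^\star)$ is an SE if $w^\star$ maximizes $w\mapsto\us(w,\BR(w))$ and $q^\star=\BR(w^\star)$.\footnote{Allowing actions in $[0,\infty)$ gives the same equilibria. Prices above $1$ sell nothing, price $0$ earns the supplier at most $0$, and at a positive price no order above $1$ is optimal.}

\begin{assumption}
\label{a:main}
The following conditions hold:
\begin{enumerate}
    \item $\E[C]<\E[P]$.
    \item Given $P$, the demand has a density on $[0,1]$ bounded below by a constant $L>0$.
    \item The SE $(w^\star,q^\star)$ is unique.
\end{enumerate}
\end{assumption}
This is Assumption~2 of~\cite{CCOSW22} without the conditional independence of $C$ and $D$, which we do not need. Set
\[
    \lambda\coloneqq\E[P]L,
    \qquad
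    \kappa\coloneqq\frac{1-c}{\lambda},
    \qquad
    V\coloneqq\us(w^\star,q^\star).
\]

\paragraph{The marginal revenue.}
Let $h(x)\coloneqq\E\bigl[P\,\I\{D>x\}\bigr]$, so that $\ur(w,q)=\int_0^q(h(x)-w)\dif x$. The function $h$ is continuous, with $h(0)=\E[P]$, $h(1)=0$, and
\begin{equation}
\label{e:slope}
    h(x)-h(y)=\E\bigl[P\,\I\{x<D\le y\}\bigr]\ge\lambda(y-x)
    \qquad\text{for } 0\le x\le y\le1 .
\end{equation}
Thus $\ur(w,\cdot)$ is strictly concave and best responses are unique. Any price in $(c,\E[P])$ attracts a positive order, so $V>0$. Hence $w^\star>c$ and $0<q^\star<1$, and the first-order condition gives $h(q^\star)=w^\star$. Finally,
\begin{equation}
\label{e:trivial}
    V-\us(w,q)\le(w^\star-c)+c=w^\star\le1
    \qquad\text{for all } w,q\in[0,1].
\end{equation}

\section{Learning the equilibrium with no information}

In this section, we describe the repeated game, state the theorem, and prove it. Let $(C_t,P_t,D_t)_{t\ge1}$ be independent copies of $(C,P,D)$. In round $t$:
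\begin{enumerate}
    \item The supplier posts a price $W_t$.
    \item The retailer sees $W_t$ and orders $Q_t$.
    \item The supplier observes $(Q_t,C_t)$, and the retailer observes $(P_t,D_t)$.
\end{enumerate}
For a horizon $T\ge12$, let
\[
    K\coloneqq\lceil T^{1/3}\rceil,
    \qquad
    \e\coloneqq\frac1{K+1},
    \qquad
    \cQ\coloneqq\{\e,2\e,\dots,1-\e\},
    \qquad
    \tau\coloneqq K(K+1).
\]
Then $\tau\le\min\{T,3T^{2/3}\}$, and $\tau<T$ for $T>12$. The players follow Algorithms~\ref{alg:etc} and~\ref{alg:ftl}, which are Algorithms~4 and~3 of~\cite{CCOSW22}. Ties may be broken by any non-anticipating rule, so $(W_t,Q_t)$ is independent of $(C_t,P_t,D_t)$. We call the rounds $K^2<s\le\tau$, in which $W_s=(s-K^2)\e$, the \emph{last sweep}.

\begin{algorithm}
\DontPrintSemicolon
\caption{Explore-Then-Commit (supplier)\label{alg:etc}}
In rounds $1,\dots,\tau$, post the prices of $\cQ$ in increasing order, $K+1$ times over\;
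Let $\hc\coloneqq K^{-2}\sum_{i=1}^{K^2}C_i$ and pick $S\in\argmax_{K^2<s\le\tau}Q_s(W_s-\hc)$\;
In rounds $\tau+1,\dots,T$, post $W\coloneqq W_S$\;
\end{algorithm}

\begin{algorithm}
\DontPrintSemicolon
\caption{Follow-the-Leader (retailer)\label{alg:ftl}}
In round $1$, order a uniformly random element of $\cQ$\;
In round $t\ge2$, order $Q_t\in\argmax_{q\in\cQ}\bigl(\frac1{t-1}\sum_{i<t}P_i\min\{q,D_i\}-qW_t\bigr)$\;
\end{algorithm}

\begin{theorem}
\label{t:main}
Suppose that \Cref{a:main} holds and that the players run Algorithms~\ref{alg:etc} and~\ref{alg:ftl} with horizon $T\ge12$. Then
\begin{equation}
\label{e:regret}
    \E\bigl[\sigma(w^\star;q^\star,C)\bigr]-\frac1T\sum_{t=1}^T\E\bigl[\sigma(W_t;Q_t,C_t)\bigr]
    \le\left(22+\frac{1-\E[C]}{\E[P]L}\right)T^{-1/3}.
\end{equation}
In addition, with probability $1$, as $T\to\infty$:
\begin{enumerate}
    \item\label{i:retailer} $\E\bigl[\rho(q^\star;w^\star,P,D)\bigr]-\frac1T\sum_{t=1}^T\E\bigl[\rho(Q_t;W_t,P_t,D_t)\mid W_t\bigr]\to0$.
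    \item\label{i:last} $(W_T,Q_T)\to(w^\star,q^\star)$.
\end{enumerate}
\end{theorem}
Since $22<16+7\sqrt{\ln12}$, this implies Theorem~5 of~\cite{CCOSW22} for every $T\ge12$.

The proof rests on two lemmas. Define the empirical marginal revenue and its one-sided errors by
\[
    \hh_m(x)\coloneqq\frac1m\sum_{i=1}^mP_i\,\I\{D_i>x\},
    \qquad
    A_m\coloneqq\sup_{[0,1]}\,(\hh_m-h),
    \qquad
    B_m\coloneqq\sup_{[0,1]}\,(h-\hh_m).
\]
Both errors are nonnegative, because $\hh_m(1)=h(1)=0$. The first lemma is a standard fact about sampling that does not involve the game. It is proved in \Cref{s:deviation}.

\begin{lemma}
\label{l:deviation}
For all $m\ge1$, both $\E[A_m]$ and $\E[B_m]$ are at most $1/\sqrt{2m}$. Moreover, $A_m,B_m\to0$ almost surely.
\end{lemma}

The second lemma compares an order with its two neighbors.

\begin{lemma}
\label{l:bracket}
For every round $t\ge2$ and every round $s$ of the last sweep,
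\begin{align}
    h(Q_t+\e)&\le W_t+B_{t-1}, \label{e:up-t}\\
    h(Q_s+\e)&\le W_s+B_\tau+\e, \label{e:up-s}\\
    h(Q_s-\e)&\ge W_s-A_\tau-\tfrac1{4K}\qquad\text{if } Q_s>\e. \label{e:down-s}
\end{align}
\end{lemma}
\begin{proof}
The order $Q_t$ maximizes $\int_0^q(\hh_{t-1}(x)-W_t)\dif x$ over $q\in\cQ$, and $\hh_{t-1}$ is nonincreasing. Since neither neighbor of $Q_t$ does better,
\[
    \hh_{t-1}(Q_t+\e)\le W_t,
    \qquad\text{and}\qquad
    \hh_{t-1}(Q_t-\e)\ge W_t\quad\text{if } Q_t>\e .
\]
(For $Q_t=1-\e$, the first inequality holds because $\hh_{t-1}(1)=0$.) This gives \eqref{e:up-t}. In the last sweep, $\hh_\tau$ uses at most $K=\e\tau$ more samples than $\hh_{s-1}$, so
\[
    \tfrac{s-1}{\tau}\,\hh_{s-1}\le\hh_\tau\le\hh_{s-1}+\e .
\]
The right inequality gives \eqref{e:up-s}. The left one gives \eqref{e:down-s}, since $\frac{s-1}{\tau}W_s=W_s-\frac{W_s(1-W_s)}{K}\ge W_s-\frac1{4K}$.
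\end{proof}

\begin{proof}[Proof of \Cref{t:main}]
Let $\eta\coloneqq|\hc-c|$. We first show that, on every sample path and for all $\tau<t\le T$,
\begin{equation}
\label{e:key}
    V-\us(W,Q_t)\le5\e+2\eta+B_\tau+\kappa\Bigl(A_\tau+B_{t-1}+\frac1{4K}\Bigr).
\end{equation}
The left-hand side is the sum of $V-\us(W,Q_S)$ and $(Q_S-Q_t)(W-c)$, which we bound in turn.

\smallskip\noindent\textbf{The selected round.}
We claim that
\begin{equation}
\label{e:selected}
    V-\us(W,Q_S)\le3\e+\eta+B_\tau .
\end{equation}
If $w^\star\le B_\tau+2\e$, this follows from \eqref{e:trivial}. Otherwise, some round $s$ of the last sweep has
\[
    w^\star-B_\tau-2\e\le W_s<w^\star-B_\tau-\e .
\]
By \eqref{e:up-s}, $h(Q_s+\e)<w^\star=h(q^\star)$, so $Q_s>q^\star-\e$. Therefore
\[
    \us(W_s,Q_s)=Q_s(w^\star-c)-Q_s(w^\star-W_s)\ge V-3\e-B_\tau .
\]
The choice of $S$ gives $\us(W,Q_S)-\us(W_s,Q_s)\ge(Q_S-Q_s)(\hc-c)\ge-\eta$, and \eqref{e:selected} follows.

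\smallskip\noindent\textbf{The later orders.}
To obtain \eqref{e:key}, it remains to show that
\begin{equation}
\label{e:later}
    (Q_S-Q_t)(W-c)\le2\e+\eta+\kappa\Bigl(A_\tau+B_{t-1}+\frac1{4K}\Bigr).
\end{equation}
Suppose first that $W\ge c$. We may assume $Q_S-Q_t>2\e$. Rounds $S$ and $t$ have the same price, so \eqref{e:slope}, \eqref{e:up-t}, and \eqref{e:down-s} give
\[
    \lambda(Q_S-Q_t-2\e)\le h(Q_t+\e)-h(Q_S-\e)\le A_\tau+B_{t-1}+\frac1{4K}.
\]
Multiplying by $(W-c)/\lambda\le\kappa$ yields \eqref{e:later}.

If $W<c$, it suffices to show that $c-W\le\e+\eta$. Between consecutive rounds of the last sweep, the price rises by $\e$ while the empirical marginal revenue moves by at most $1/K^2<\e$. The slope of the retailer's objective thus drops everywhere, so the order cannot increase. In particular, $Q_\tau\le Q_S$. By the choice of $S$,
\[
    Q_S(W-\hc)\ge Q_\tau(1-\e-\hc)\ge-\e Q_\tau\ge-\e Q_S .
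\]
Hence $W\ge\hc-\e\ge c-\eta-\e$, as required.

\smallskip\noindent\textbf{Supplier's regret.}
Let $\gamma\coloneqq T^{-1/3}$. By independence, the left-hand side of \eqref{e:regret} is the average over $t$ of $\E[V-\us(W_t,Q_t)]$. It is at most $1$ by \eqref{e:trivial}, so we may assume $\kappa\gamma\le1$. We have $\e\le1/K\le\gamma$ and $\E[\eta]\le\sqrt{\operatorname{Var}(\hc)}\le\gamma/2$. By \Cref{l:deviation},
\[
    \E[A_\tau],\ \E[B_\tau]\le\frac{\gamma}{\sqrt2}
    \qquad\text{and}\qquad
    \frac\kappa T\sum_{t=2}^T\E[B_{t-1}]\le\kappa\sqrt{\frac2T}\le\gamma\sqrt{2\kappa}\le\gamma\Bigl(12+\frac\kappa{24}\Bigr).
\]
Using \eqref{e:trivial} for the first $\tau\le3\gamma T$ rounds and \eqref{e:key} for the others, we bound the regret by
\[
    \gamma\Bigl(3+5+1+\frac1{\sqrt2}+12\Bigr)+\gamma\kappa\Bigl(\frac1{\sqrt2}+\frac14+\frac1{24}\Bigr)\le(22+\kappa)\gamma .
\]

\smallskip\noindent\textbf{Last iterate.}
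Let $v(w)\coloneqq\max_{q\in[0,1]}\ur(w,q)$, which is continuous in $w$. Since $|h-W|\le1$, some $q\in\cQ$ has $\ur(W,q)\ge v(W)-\e$. For $t>\tau$, the retailer weakly prefers $Q_t$ to $q$, so $\ur(W,q)-\ur(W,Q_t)\le\int_{Q_t}^q(h-\hh_{t-1})\dif x$. Thus
\begin{equation}
\label{e:retailer}
    0\le v(W)-\ur(W,Q_t)\le\e+A_{t-1}+B_{t-1}.
\end{equation}
Take $t=T\to\infty$. By \Cref{l:deviation} and the strong law, the right-hand sides of \eqref{e:key} and \eqref{e:retailer} vanish almost surely.\footnote{Here all horizons share the sequence $(C_t,P_t,D_t)_{t\ge1}$. If each horizon has its own draws, replace the strong law, here and in \Cref{l:deviation}, by Hoeffding's inequality and the Borel--Cantelli lemma. This works because the sample sizes $K^2$, $\tau$, and $T-1$ are all at least $T^{2/3}$.} Every limit point $(w,q)$ of $(W_T,Q_T)$ then satisfies $q=\BR(w)$ and $\us(w,q)\ge V$, so it is an SE. Uniqueness of the SE and compactness of $[0,1]^2$ give Item~\ref{i:last}.

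\smallskip\noindent\textbf{Retailer's regret.}
For $t>\tau$, independence gives $\E[\rho(Q_t;W_t,P_t,D_t)\mid W_t]=\E[\ur(W,Q_t)\mid W]$. For $m\ge\tau$, replacing the first $\tau$ samples in $\hh_m$ by fresh copies changes $A_m+B_m$ by at most $2\tau/m$ and makes it independent of $W$. Hence $\E[A_m+B_m\mid W]\le\sqrt{2/m}+2\tau/m$ by \Cref{l:deviation}. Conditioning \eqref{e:retailer} on $W$ and averaging, we get, almost surely,
\[
    \biggl|v(W)-\frac1T\sum_{t=1}^T\E\bigl[\rho(Q_t;W_t,P_t,D_t)\mid W_t\bigr]\biggr|
    \le\frac{2\tau}T+\e+\frac1T\sum_{m=\tau}^{T-1}\biggl(\sqrt{\frac2m}+\frac{2\tau}m\biggr)
    =O\bigl(T^{-1/3}\ln T\bigr).
\]
By Item~\ref{i:last}, $v(W)\to v(w^\star)=\ur(w^\star,q^\star)$ almost surely, which proves Item~\ref{i:retailer}.
\end{proof}

\appendix

\section{Deferred proof and an example}

\subsection{Proof of Lemma~\ref{l:deviation}}
\label{s:deviation}

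By the strong law, almost surely $\hh_m\to h$ at every rational point of $[0,1]$. The functions are monotone and $h$ is continuous, so the convergence is uniform. It remains to bound the expectations.

\paragraph{Reduction to uniform samples.}
Given the data, independently for each $i$, let $X_i\coloneqq D_i$ with probability $P_i$ and $X_i\coloneqq0$ otherwise. Then $\hh_m(x)$ is the conditional expectation of $\frac1m\sum_{i\le m}\I\{X_i>x\}$. The $X_i$ are i.i.d.\ with survival function $h$, so the process $x\mapsto\I\{X_i>x\}$ has the law of $x\mapsto\I\{U_i<h(x)\}$, where the $U_i$ are independent and uniform on $[0,1]$. By Jensen's inequality,
\[
    \E[A_m]\le\E[\Delta],
    \qquad\text{where}\quad
    \Delta\coloneqq\sup_{0\le u<1}\Bigl(\frac1m\#\{i\le m:U_i\le u\}-u\Bigr).
\]
Replacing $U_i$ by $1-U_i$ gives $\E[B_m]\le\E[\Delta]$ as well.

The bound $\E[\Delta]\le1/\sqrt{2m}$ is classical. For instance, it follows by integrating the one-sided Dvoretzky--Kiefer--Wolfowitz inequality $\mathbb P(\Delta>x)\le e^{-2mx^2}$, valid for all $x\ge0$~\cite{Mas90,Ree24}. For completeness, we give a direct proof.

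\paragraph{The uniform case.}
View the $U_i$ as points of a circle of length $1$. For $0\le k\le m$, let
\[
    Z_k(\theta)\coloneqq\sup_{0\le u<1}\bigl(\#\{i\le k:U_i\in[\theta,\theta+u]\}-mu\bigr).
\]
By rotation invariance, $z_k\coloneqq\E[Z_k(\theta)]$ does not depend on $\theta$. Also, $z_0=0$ and $z_m=m\E[\Delta]$.

Allowing arcs to wind around the circle, with points counted with multiplicity, does not change $Z_k$, because a full turn contributes $k-m\le0$. So, if $\theta$ lies strictly between two consecutive points among $U_1,\dots,U_k$, and the next one is $U_i$ at distance $d$, then $Z_k(\theta)=\max\{0,Z_k(U_i)-md\}$. Moreover, $Z_k$ drops by $1$ as $\theta$ passes a point. Thus $Z_k^2$ has derivative $2mZ_k$ between points and drops by $2Z_k(U_i)-1$ at $U_i$. Its total change around the circle is zero, so
\[
    2m\int_0^1Z_k(\theta)\dif\theta=\sum_{i=1}^k\bigl(2Z_k(U_i)-1\bigr).
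\]
Now $Z_k(U_k)=1+Z_{k-1}(U_k)$, and $U_k$ is independent of $Z_{k-1}$. Taking expectations and using symmetry, we get $2z_k=\frac km(1+2z_{k-1})$. Therefore
\[
    2z_m=\sum_{j=1}^ma_j,
    \qquad\text{where}\quad
    a_j\coloneqq\prod_{i=1}^{j-1}\Bigl(1-\frac im\Bigr)\le1 .
\]
Since $ja_j=m(a_j-a_{j+1})$, with $a_1=1$ and $a_{m+1}=0$,
\[
    (2z_m)^2\le2\sum_{j=1}^ma_j\sum_{i=1}^ja_i\le2\sum_{j=1}^mja_j=2m .
\]
Hence $\E[\Delta]=z_m/m\le1/\sqrt{2m}$. \qed

\subsection{Why errors are measured in prices}
\label{s:example}

This subsection is not needed for \Cref{t:main}. Equation~(11) of~\cite{CCOSW22}, with the confidence level chosen there, asserts that all orders of the last sweep are within $O(T^{-1/3}\sqrt{\ln T})$ of the exact best responses with probability $1-O(T^{-1/3})$, where the constants are absolute. The following example shows that such an estimate must depend on $L$.

Let $T=K^3$, with $K\equiv1\pmod4$ large. Take $C=3/4$ and $P=1$, and let $D$ have density $\alpha\coloneqq1/(10\tau)$ on $[1/4,3/4]$ and $2-\alpha$ elsewhere in $[0,1]$. The supplier's objective is a strictly concave quadratic on $[3/4,1]$, so the SE is unique. In round $s=K^2+(K+1)/2$, the price is $1/2$ and $\BR(1/2)=1/2$. With probability at least $19/20$, no earlier demand lies in $[1/4,3/4]$. In that case $\hh_{s-1}$ is constant on this interval, and the constant differs from $1/2$ because $s-1$ is odd. Comparing $Q_s$ with its neighbors gives $|Q_s-\BR(1/2)|\ge1/4-\e$.

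The natural repair multiplies the sampling error in that estimate by $1/\lambda$. This puts a factor $1/\lambda$ in front of $\sqrt{\ln T}$ in the regret, so it does not recover \eqref{e:original}. In \eqref{e:key}, $\kappa$ multiplies only price errors with expectation $O(T^{-1/3})$, which is why the stated bound does hold.

\end{document}
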